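\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}

\title{Conditional superpolynomial time lower bounds for testing and properly learning decision trees under the uniform distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove conditional lower bounds on the time needed to test or properly learn size-$s$ decision trees under the uniform distribution, with membership queries. Assuming randomized Gap-ETH, there are constants $\eps,c>0$ for which $\eps$-testing requires time $s^{\widetilde{\Omega}(\log\log s)}$, and so does learning to error $\eps$ with a hypothesis tree of size at most $s^{1+c}$. This matches the $s^{O(\log\log s)}$-time algorithm of Blanc, Lange, Qiao and Tan \cite{BLQT22} up to a $\poly(\log\log\log s)$ factor in the exponent. Assuming only randomized ETH, we show that learning with a hypothesis tree of \emph{any} size requires time $s^{\Omega(\log\log s)}$ at error $2^{-(\log s)^{\beta}}$, for each fixed $\beta\in(0,1)$. Under that assumption, therefore, decision trees have no $\poly(n,s,1/\eps)$-time proper learning algorithm in this model.
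\end{abstract}

\section{Introduction}

This paper studies the running time of algorithms that test or learn a Boolean function $f\colon\zo^n\to\zo$ through black-box queries, with distances measured under the uniform distribution. For $k$-juntas the difficult questions are about queries rather than time. Adaptive testers need $\widetilde{\Theta}(k)$ queries at constant distance \cite{CG04,Bla09}, and Chen, Servedio, Tan, Waingarten and Xie \cite{CSTWX17} showed that Blais's $\widetilde{O}(k^{3/2})$ bound \cite{Bla08} is the right one for non-adaptive testers. Both upper bounds are achieved in polynomial time. Junta testers are also the main component of query-efficient testers for richer classes \cite{DLM07}, but the resulting algorithms typically end with an exhaustive search.

We consider \emph{decision trees}, which generalize juntas by letting the relevant variables depend on the input. The size of a tree is its number of leaves. An \emph{$\eps$-tester} is given $s$, accepts if $f$ is computed by a tree of size at most $s$, and rejects if $f$ is $\eps$-far from (that is, at distance at least $\eps$ from) all such trees. A \emph{proper learner} is given $s$, is promised that $f$ is computed by such a tree, and outputs a decision tree within distance $\eps$ of $f$. Both make adaptive queries and must succeed with probability $2/3$.

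The number of queries is not an obstacle for either task. Diakonikolas et al.~\cite{DLM07} gave a $\poly(s/\eps)$-query tester, and the bound has since been reduced to $\widetilde{O}(s/\eps)$ \cite{CGM11,Bsh20}; these testers take time exponential in $s$. Kushilevitz and Mansour \cite{KM93} learn decision trees in polynomial time, but their hypothesis is not a tree. For proper learning, the $n^{O(\log s)}$ bound of Ehrenfeucht and Haussler \cite{EH89} was improved by Blanc, Lange, Qiao and Tan \cite{BLQT22}, whose algorithm outputs a tree of size $s$ in time
\begin{equation}\label{eq:blqt}
\poly(n)\cdot (s/\eps)^{O(\log((\log s)/\eps))}.
\end{equation}
It yields a tester with the same running time. Polynomial-time testers are known if they need only reject functions that are far from trees of quasipolynomial size \cite{BLT22,BH21}. Whether there is a $\poly(n,s,1/\eps)$-time proper learner has remained open, and is singled out in \cite{BLT22} as a central problem of learning theory.

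To our knowledge, no superpolynomial lower bound was known in this model under a standard assumption. The hardness results of \cite{HJLT96,ABF08,KST23a} are distribution-free, and the recent one of Vardi \cite{Var26} concerns random examples. The closest work is by Koch, Strassle and Tan \cite{KST23b,KST24}. They proved that proper learning with queries is NP-hard when the hypothesis must be within a constant factor of the optimal size, under an input distribution chosen by the reduction. By (\ref{eq:blqt}), NP-hardness is not to be expected under the uniform distribution.

\subsection{Our results}

We use the randomized forms of two standard hypotheses about 3CNF formulas on $t$ variables.
\begin{itemize}
\item \emph{ETH} \cite{IP01}: for some $\sigma>0$, no randomized $2^{\sigma t}$-time algorithm decides satisfiability.
\item \emph{Gap-ETH} \cite{Din16,MR17}, in its equivalent bounded-occurrence form: for some $\sigma,\gamma\in(0,1)$ and some $\Delta$, no randomized $2^{\sigma t}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma t$ clauses, when each variable occurs in at most $\Delta$ clauses.
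\end{itemize}
Our main result is the following.

\begin{theorem}\label{thm:const}
Assume randomized Gap-ETH. There are constants $\eps,c,B>0$ such that no algorithm with running time
\[
\poly(n)\cdot s^{(\log\log s)/(\log\log\log s)^{B}}
\]
can do either of the following, with queries and under the uniform distribution:
\begin{enumerate}
\item distinguish size-$s$ trees from functions that are $\eps$-far from all trees of size at most $s^{1+c}$;
\item learn size-$s$ trees to error $\eps$ with a hypothesis tree of size at most $s^{1+c}$.
\end{enumerate}
\end{theorem}

In view of (\ref{eq:blqt}), under Gap-ETH the exponent of $s$ for these two tasks is $\widetilde{\Theta}(\log\log s)$. Our second result removes the restriction on the size of the hypothesis and weakens the assumption, at the cost of a subconstant error parameter.

\begin{theorem}\label{thm:weak}
Assume randomized ETH. Fix $\beta\in(0,1)$ and $B\ge1$, and let $\eps=2^{-(\log s)^\beta}$. There is a constant $c>0$ such that no algorithm with running time $\poly(n)\cdot s^{c\log\log s}$ can do either of the following, with queries and under the uniform distribution:
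\begin{enumerate}
\item distinguish size-$s$ trees from functions that are $\eps$-far from all trees of size at most $s^{(\log\log s)^B}$;
\item learn size-$s$ trees to error $\eps$ with a hypothesis tree of any size.
\end{enumerate}
\end{theorem}

Here $1/\eps=s^{o(1)}$, so Theorem~\ref{thm:weak} excludes $\poly(n,s,1/\eps)$-time testers and proper learners. We do not claim that its exponent is tight. Neither theorem covers a learner that works only for constant $\eps$ and outputs trees of size, say, $s^{2}$; that case remains open.

\subsection{High-level overview of our approach}

Both theorems follow from reductions that turn a formula on $t$ variables into a function whose trees have depth only about $t/\log t$.

\begin{theorem}\label{thm:red1}
For all $\gamma\in(0,1)$ and $\Delta$ there are constants $\eps,c,B'>0$ and a randomized polynomial-time reduction with the following properties. Given a 3CNF $\varphi$ on $t$ variables, each in at most $\Delta$ clauses, it outputs a circuit for a function $f$ and an integer $s$ with $\log s=\Theta(t(\log\log t)^{B'}/\log t)$. With probability $1-o(1)$: if $\varphi$ is satisfiable then $f$ has a tree of size at most $s$, and if every assignment violates at least $\gamma t$ clauses then $f$ is $2\eps$-far from all trees of size at most $s^{1+c}$.
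\end{theorem}

\begin{theorem}\label{thm:red2}
For all $\beta\in(0,1)$ and $B\ge 1$ there is a randomized $2^{o(t)}$-time reduction with the following properties. Given a 3CNF $\varphi$ on $t$ variables, it outputs an integer $s$ with $\log s=\Theta(t/\log t)$ and a $2^{o(t)}$-time procedure for evaluating a function $f$ on $\poly(t)$ variables. With probability $1-o(1)$: if $\varphi$ is satisfiable then $f$ has a tree of size at most $s$, and otherwise $f$ is $(2\cdot 2^{-(\log s)^\beta})$-far from all trees of size at most $s^{(\log\log s)^B}$.
\end{theorem}

Appendix~\ref{app} derives Theorems~\ref{thm:const} and~\ref{thm:weak} from these statements.

A path of depth $d=\log s$ whose queries are each chosen from $\poly(d)$ variables carries about $d\log d$ bits in the \emph{names} of the variables it reads. We want to force these names to spell out a satisfying assignment. One difficulty is that a tree can postpone a query until it knows that the answer is needed. Another is that the tree in the satisfiable case must be exact, and so pays for all of its unlikely branches, whereas an approximating tree may discard them.

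Our basic gadget, a \emph{duel system}, addresses both difficulties. It has rare events, which we call tokens, arranged so that each query rules out one token whatever the answer is. A tree can thus rule out almost any chosen set of tokens at a cost of one query each, and no tree can do so faster. We regard the tokens that a tree rules out as a message that it has written. The gadget adapts the folklore elimination procedure for finding a sink in a tournament; the sink function is also the basis of \cite{CMS20}.

At constant distance the events cannot be very rare, and we use duels only to write single bits. The long names come from a table with $\Theta(\sqrt t)$ entries for each block of $(\log t)/2$ formula variables, one entry per assignment to the block. An address selects which entries affect $f$, so each entry is rarely relevant. This feature is modeled on the hard functions of \cite{CSTWX17}. The intended tree reads one entry per block and writes down the short values that it finds. Only then does it learn a random set of clauses. It writes down the full names of the entries involved in these few clauses, and only then learns which entries will be audited. A tree that wants to use an entry it did not read at the start must either search for one with the right value, which is too expensive, or lie, which the audit detects. The table thus plays the part of the hash function in a commitment, in the spirit of \cite{Kil92}. PCPs of proximity ensure that correcting even one lie requires rewriting a constant fraction of a message.

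For Theorem~\ref{thm:red2} the events may be much rarer. A single query can then choose among $t^{\Omega(1)}$ tokens, and a constraint can involve $t^{\Omega(1)}$ of them. A larger tree can write down a \emph{list} of values in each position, so we need soundness against lists, as in \cite{BK22,GRS24}, but with only a constant-factor increase in length. We obtain this from Reed--Muller codes, using the technique of Gopalan, Guruswami and Raghavendra \cite{GGR11} for list-decoding tensor codes (see also \cite{HRW17}). In both reductions, packing $\Theta(\log t)$ variables into one choice follows \cite{LMS18}.

\subsection{Organization and notation}

Section~\ref{sec:duel} introduces duel systems, and Section~\ref{sec:const} proves Theorem~\ref{thm:red1}. Section~\ref{sec:list} proves the statement about lists, which Section~\ref{sec:weak} uses to prove Theorem~\ref{thm:red2}. The parameters of Section~\ref{sec:const} are local to that section.

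Logarithms are base $2$, and $t$ is always sufficiently large. Trees never repeat a query along a path. Conditioned on a uniform input reaching a given node, the unread variables are independent and uniform. In a tree of size $M$, a uniform input reaches depth greater than $\Lambda$ with probability at most $M2^{-\Lambda}$.

\section{Duel systems}\label{sec:duel}

A \emph{duel system} has a set of \emph{players}, partitioned into \emph{pools}. Each player owns some \emph{tokens}. For each pair of tokens owned by different players of the same pool there is one Boolean variable, called a \emph{duel}, whose value says which of the two tokens loses.

A token is \emph{beaten} on an input if it loses at least one of its duels. It is \emph{eliminated} at a node of a decision tree if the path to that node has read a duel that it lost. We \emph{charge} the reading of a duel to the owner of the losing token. Players will also own private variables, and reading one of these is charged to its owner. Hence each query is charged to at most one player.

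\begin{lemma}\label{lem:elim}
Let $Q$ be a set of tokens. There is a tree of depth at most $|Q|$ such that, at each leaf, all tokens of $Q$ are eliminated except for those of at most one player per pool. Also, a tree of size at most $D+1$ determines whether a given token with at most $D$ duels is beaten.
\end{lemma}
\begin{proof}
As long as two players in one pool both own uneliminated tokens of $Q$, read the duel between two such tokens. Each query eliminates a new token of $Q$. For the second statement, read the duels of the token in order and stop at its first loss.
\end{proof}

We call the exceptional players in Lemma~\ref{lem:elim} \emph{leftovers}.

\begin{lemma}\label{lem:survive}
Fix a node of a tree and a set of players from distinct pools whose tokens have at most $W$ duels in total. Conditioned on reaching the node, with probability at least $2^{-W}$ the beaten tokens of these players are exactly their eliminated tokens.
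\end{lemma}
\begin{proof}
No duel involves two of these players. So with probability at least $2^{-W}$ their tokens win all of their unread duels.
\end{proof}

\section{The reduction for constant distance}\label{sec:const}

We use two standard tools. The first is a systematic binary code $\Enc$ with linear-size encoding circuits and relative distance at least a constant $\delta_0\in(0,1)$ \cite{Spi96}. We pad its codewords so that their lengths are powers of two. A linear-size circuit can recognize a codeword and read off its message.

The second is a PCP of proximity. If the length of $x$ divides $w$, let $\rep_w(x)$ be the string of length $w$ obtained by repeating each bit equally often. Appendix~\ref{app:pcpp} deduces the next lemma from \cite{BS08,Din07}.

\begin{lemma}\label{lem:pcpp}
For each $\zeta>0$ there are an integer $A\ge1$ and a polynomial-time algorithm as follows. The algorithm receives a circuit $\Phi(x,x')$ of size $M$ (counting inputs) and an integer $w\ge M\log^A M$, where $w$, $|x|$ and $|x'|$ are powers of two. It outputs a system of Boolean constraints on variables $X\cup X'\cup Y$, where $|X|=|X'|=w$ and $|Y|\le Aw$. Each constraint has at most $A$ variables, at most one of them in $X\cup X'$, and each variable is in at most $A$ constraints. Moreover:
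\begin{enumerate}
\item If $\Phi$ accepts $(x,x')$, then $(\rep_w(x),\rep_w(x'))$ extends to a satisfying assignment.
\item If an assignment violates at most $w/A$ constraints, then $\Phi$ accepts some $(x,x')$ such that the assignment is within Hamming distance $\zeta w$ of $\rep_w(x)$ on $X$ and of $\rep_w(x')$ on $X'$.
\end{enumerate}
\end{lemma}

We now fix the parameters. Let
\[
\delta=\frac{\gamma}{16\Delta},\qquad \theta=\frac{\delta}{36\Delta},\qquad \zeta=\frac{\theta\delta_0}{36},\qquad \kappa=\frac{\zeta}{7A^2},\qquad \eta=\frac{\delta\kappa}{6(6A^3+2)},
\]
where $A$ is given by Lemma~\ref{lem:pcpp} for $\zeta$. Let $a=\lceil\log(4/\eta)\rceil$, and let the constant $v$ be a power of two that is large in terms of all of these. Next let
\[
\lambda=\lfloor(\log t)/2\rfloor,\qquad S=\lceil\log^{A+2}t\rceil,\qquad b=\lceil(\log\log t)^2\rceil .
\]
Let $\ell$ and $w_0$ be the least powers of two with $\ell S\lambda\ge t$ and $w_0\ge Sb\log^{A+1}(Sb)$. Finally, put
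\[
k=\ell S,\qquad w=\ell w_0,\qquad N=(6A^3+2)w,\qquad \mu=b\lfloor \kappa w/(kb)\rfloor,\qquad \log s=\lceil N+k\mu+\eta N\rceil .
\]
Then $\log s=\Theta(w)=\Theta(t(\log\log t)^{A+3}/\log t)$. Since $w/(kb)\to\infty$, we have
\begin{equation}\label{eq:par}
\kappa w/2\le k\mu\le\kappa w\qquad\text{and}\qquad 3\eta N\le\delta k\mu .
\end{equation}

Add dummy variables so that $\varphi$ has exactly $k\lambda\le 2t$ variables, and give each unused variable a unit clause. Split the variables into $k$ \emph{blocks} of size $\lambda$, and the blocks into $\ell$ \emph{batches} of $S$ blocks. A \emph{label} for a block is an assignment $j\in\zo^\lambda$ to it.

Each clause shares a batch with fewer than $3S\lambda\Delta$ other clauses. By greedy coloring, we partition the clauses into $J$ (possibly empty) \emph{windows}, where $J\le 6S\lambda\Delta$ is a power of two, so that the clauses of a window touch disjoint sets of batches. Let $G_\omega$ be the set of blocks touched by window $\omega$. It contains at most three blocks of each batch.

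\subsection{The function $f$}

\paragraph{The table.} For each block $g$ and label $j$ there is an \emph{entry} $(g,j)$, which consists of $\mu$ variables. Split them into $b$ equal parts. The parities of the parts form the \emph{value} $H(g,j)\in\zo^b$.

\paragraph{The players.} There are $N$ players, each with two tokens named $0$ and $1$. Stages 1 and 2 have $w$ players each. Stage 3 consists of $2A^2$ \emph{shelves} of $3Aw$ players each. Stage 1, stage 2 and each shelf are partitioned into pools of size $v$. A token therefore has fewer than $2v$ duels. Each player privately owns $3A$ pairs of \emph{mask variables}. Each player $p$ of stages 1 and 2 also privately owns a string $y_p$ of $a$ variables. A player is \emph{blank} if neither of its tokens is beaten.

\paragraph{The coins.} Fix a pairwise independent family of maps $\pi\colon[k]\to\zo^\lambda$ with seeds of $L_2=O(\log t)$ bits, and let $L_1=\log J$. For $i=1,2$, the reduction chooses a matrix $M_p\in\F_2^{L_i\times a}$ for each player $p$ of stage $i$, such that
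\begin{equation}\label{eq:mat}
\text{for each nonzero $\xi\in\F_2^{L_i}$, at most $\eta w/2$ players $p$ of stage $i$ have $\xi^{\top}M_p=0$.}
\end{equation}
Random matrices satisfy (\ref{eq:mat}) with probability $1-o(1)$, by Chernoff and union bounds. Define
\[
\omega_i=\sum_{\text{blank $p$ in stage $i$}}M_py_p\in\F_2^{L_i}.
\]
We read $\omega_1$ as a window and $\omega_2$ as the seed of a map $\pi$. The entries $(g,\pi(g))$ with $g\in G_{\omega_1}$ are \emph{audited}.

\paragraph{The constraints.} A \emph{statement} $\nu$ has three slots per batch, each holding a label and a $b$-bit \emph{claim}. The blocks of $G_{\omega_1}$ are assigned in order to the slots of their batches, so $\nu$ gives a label $j_g$ and a claim $c_g$ for each $g\in G_{\omega_1}$. We define the following circuits, which reject all inputs that are not of the form described.
\begin{itemize}
\item For each batch $i$, the circuit $\Phi_i$ takes $(\Enc(u^i),\Enc(c^i))$. Here $u^i$ lists a string $u_g\in\zo^b$ for each block $g$ of the batch, and $c^i$ lists three claims. It accepts if $c_g=u_g$ for every $g\in G_{\omega_1}$ in the batch.
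\item The circuit $\Phi$ takes $(\Enc(\nu),\,\Enc(c^1)\cdots\Enc(c^\ell))$. It accepts if the $c^i$ are the claims of $\nu$, the labels of $\nu$ satisfy all clauses of window $\omega_1$, and $c_g=H(g,\pi(g))$ for every $g\in G_{\omega_1}$ with $j_g=\pi(g)$.
\end{itemize}
The coins and the audited values are hard-wired. The sizes of the circuits are $O(Sb)$ and $O(\ell\log t)$, so Lemma~\ref{lem:pcpp} applies to $\Phi_i$ with length $w_0$ and to $\Phi$ with length $w$. Call the two sets of input variables $(X_i,Z_i)$ for $\Phi_i$, and use $(X',\,Z_1\cup\dots\cup Z_\ell)$ for $\Phi$.

We identify the variables of these systems with players. The sets $X_1,\dots,X_\ell$ are a fixed partition of stage 1, and $X'$ is stage 2. There are at most $3Aw$ other variables, and each shares a constraint with fewer than $2A^2$ others. We place them greedily on the shelves so that no constraint has two variables on one shelf. We also give each of the $N$ players a unary constraint that accepts both values. Call the resulting system $\Psi$. It is determined by the coins and the audited values, so there are $2^{O(\log t+\ell b)}=2^{o(w)}$ possibilities for it.

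In $\Psi$, the players of a constraint lie in distinct pools, and each player is in at most $3A$ constraints. Assign to each constraint its own pair of mask variables, taken from one of its players. The XOR of this pair is the \emph{mask} of the constraint.

\paragraph{The output.} An assignment to the players of a constraint selects one token of each. The constraint \emph{fails} on an input if it has no satisfying assignment whose tokens are all beaten. We define $f$ to be the XOR of the masks of the constraints of $\Psi$ that fail. This function has $\poly(t)$ variables and is computable in time $\poly(t)$.

\subsection{Satisfiable formulas give small trees}

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then $f$ has a decision tree of size at most $s$.
\end{lemma}
\begin{proof}
Let $(j_g)$ be the labels of a satisfying assignment. To \emph{write} a string on a set of players means to apply Lemma~\ref{lem:elim} to the corresponding tokens. The tree proceeds as follows.
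\begin{enumerate}
\item Read the $k$ entries $(g,j_g)$, and set $u_g=H(g,j_g)$.
\item Write $\rep_{w_0}(\Enc(u^i))$ on each $X_i$. For each leftover $p$, determine whether it is blank and read $y_p$. No other player of stage 1 is blank, so $\omega_1$ is now known.
\item Let $\nu$ have labels $j_g$ and claims $u_g$ for $g\in G_{\omega_1}$, and zeros in unused slots. Write $\rep_w(\Enc(\nu))$ on stage 2, and find $\omega_2$ in the same way.
\item Read the audited entries. Now $\Psi$ is known. All the circuits accept the intended inputs, so the strings written so far extend to an assignment satisfying $\Psi$. Write it on stage 3.
\item A constraint with no leftover player cannot fail. For every other constraint, determine which tokens of its players are beaten, and read its mask.
\end{enumerate}
This determines $f$. Step 1 makes $k\mu$ queries, writing makes at most $N$, and the audited entries take at most $3\ell\mu=o(w)$. There are at most $N/v$ leftovers. By Lemma~\ref{lem:elim}, each multiplies the size by at most $2^a(2v)^2(4(2v)^{2A})^{3A}$. For large enough $v$ their total contribution is at most $2^{\eta N/2}$.
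\end{proof}

\subsection{Formulas that are far from satisfiable give functions far from small trees}

In this subsection every assignment violates at least $\gamma t$ clauses, and (\ref{eq:mat}) holds. Theorem~\ref{thm:red1} follows from Lemma~\ref{lem:yes} and the next lemma, with $\eps=\theta/6$ and $c=\eta/4$.

\begin{lemma}\label{lem:no}
The function $f$ is $(\theta/3)$-far from every tree of size at most $s^{1+\eta/4}$.
\end{lemma}

Fix such a tree and truncate it at depth $\Lambda=N+k\mu+2\eta N$. Since $\log s\le 3N$, this affects an $o(1)$ fraction of the inputs. Call the truncated tree $T$.

At a leaf of $T$, call a constraint \emph{open} if each of its players has at most one charge and it has no satisfying assignment whose tokens are all eliminated. For a uniform input, let $\calE$ be the event that at most $\eta N$ constraints of its system $\Psi$ are open at the leaf that it reaches.

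For $i=1,2$, let $\tau_i$ be the first node on the path at which at most $\eta N$ players of stage $i$ are uncharged. The unary constraint of an uncharged player is open, so both nodes exist when $\calE$ holds. We make no assumption about their order.

Each node defines an assignment to the players: a player gets the name of its first eliminated token, or $0$ if it has none. We extract three objects from the path, breaking ties in a fixed way.
\begin{itemize}
\item For each batch $i$, choose $u^i$ so that $\rep_{w_0}(\Enc(u^i))$ is closest to the assignment on $X_i$ at $\tau_1$. This defines $u_g$ for every block $g$.
\item For each block $g$, let $L_g$ be the set of labels $j$ for which at least $(1-\delta)\mu$ variables of entry $(g,j)$ have been read at $\tau_1$.
\item Choose $\nu$ so that $\rep_w(\Enc(\nu))$ is closest to the assignment on stage 2 at $\tau_2$. This defines $j_g$ and $c_g$ for $g\in G_{\omega_1}$.
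\end{itemize}
A clause is \emph{bad} if it cannot be satisfied by giving each of its blocks $g$ a label from $L_g$. In particular it is bad if one of these lists is empty. A window is \emph{rich} if it has at least $\theta\ell$ bad clauses. The proof of Lemma~\ref{lem:no} rests on four claims.

\begin{claim}\label{cl:open}
$T$ disagrees with $f$ with probability at least $(1-\Pr[\calE])/2-o(1)$.
\end{claim}
\begin{claim}\label{cl:coin}
Conditioned on the node $\tau_i$ and on all variables outside stage $i$, the coin $\omega_i$ is within total variation distance $o(1)$ of uniform.
\end{claim}
\begin{claim}\label{cl:rich}
If $\sum_g|L_g|\le(1+3\delta)k$, then at least a $\theta$ fraction of the windows are rich.
\end{claim}
\begin{claim}\label{cl:decode}
If $\calE$ holds, then:
\begin{enumerate}
\item[(a)] $\sum_g|L_g|\le(1+3\delta)k$;
\item[(b)] the labels of $\nu$ satisfy window $\omega_1$, and $c_g=H(g,j_g)$ for every $g\in G_{\omega_1}$ with $j_g=\pi(g)$;
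\item[(c)] outside a set of at most $\theta\ell/4$ batches, every $g\in G_{\omega_1}$ has $c_g=u_g$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:no} assuming the claims]
Call a block $g\in G_{\omega_1}$ \emph{lucky} if $j_g\notin L_g$ and $H(g,j_g)=u_g$. Call it a \emph{lie} if $H(g,j_g)\ne c_g$. Consider three events, each of which requires that $\tau_1$ and $\tau_2$ exist.
\begin{itemize}
\item[$\calE_1$:] $\sum_g|L_g|\le(1+3\delta)k$ and window $\omega_1$ is not rich.
\item[$\calE_2$:] More than $\theta\ell/4$ blocks are lucky.
\item[$\calE_3$:] There are at least $\theta\ell/2$ lies, and no lie $g$ has $j_g=\pi(g)$.
\end{itemize}
We first check that $\calE\subseteq\calE_1\cup\calE_2\cup\calE_3$. Suppose that $\calE$ holds and $\calE_1,\calE_2$ do not. By (a) the window is rich. By (b), each of its bad clauses has a block with $j_g\notin L_g$. This gives at least $\theta\ell$ blocks in distinct batches. Discard those that are lucky and those excepted in (c). At least $\theta\ell/2$ remain, and each has $H(g,j_g)\neq u_g=c_g$. By (b) again, $\calE_3$ holds.

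The lists are determined at $\tau_1$, so Claims~\ref{cl:coin} and~\ref{cl:rich} give $\Pr[\calE_1]\le1-\theta+o(1)$.

For $\calE_2$, condition on $\tau_1$ and on all variables outside the table. This fixes $\omega_1$, the lists and the strings $u_g$. The entries are still independent. If $j\notin L_g$, then at least $\delta b$ of the parts of entry $(g,j)$ have an unread variable, so $H(g,j)=u_g$ with probability at most $2^{-\delta b}$. Continue the computation, revealing a whole entry whenever $T$ reads one of its variables. At the end reveal the entries named by $\nu$. At most $\Lambda+3\ell$ entries are revealed, and each is chosen before it is revealed. Hence the expected number of lucky blocks is at most
\[
(\Lambda+3\ell)\,2^{-\delta b}=O(\ell w_02^{-\delta b})=o(\ell),
\]
since $w_0=\poly(\log t)$. By Markov's inequality, $\Pr[\calE_2]=o(1)$.

For $\calE_3$, condition on $\tau_2$ and on all variables outside stage 2. This fixes $\omega_1$, $\nu$ and the set of lies. For a uniform seed, the events $\pi(g)=j_g$ are pairwise independent and have probability $2^{-\lambda}$. If there are at least $\theta\ell/2$ lies, then by Chebyshev's inequality all are missed with probability at most $2^{\lambda+1}/(\theta\ell)$. This is $o(1)$ because $2^\lambda\le\sqrt t$ and $\ell=t/\poly(\log t)$. Claim~\ref{cl:coin} now gives $\Pr[\calE_3]=o(1)$.

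Thus $\Pr[\calE]\le1-\theta+o(1)$, and the lemma follows from Claim~\ref{cl:open}.
\end{proof}

It remains to prove the four claims.

\begin{proof}[Proof of Claim~\ref{cl:open}]
Condition on a leaf, and consider any fixed possible system that has more than $\eta N$ open constraints there. A constraint shares a pool with at most $3A^2v$ constraints. So we can choose $\Omega(w)$ open constraints that use disjoint sets of pools. They fail independently, each with probability at least $2^{-4Av}$ by Lemma~\ref{lem:survive}. The probability that none fails is $2^{-\Omega(w)}$.

Take a union bound over the $2^{o(w)}$ possible systems. Except with probability $o(1)$, either $\calE$ holds or some open constraint of the actual system fails. Given the leaf, the latter event does not depend on the mask variables. The mask of an open constraint has an unread variable, and no other constraint uses that variable. So $f$ is unbiased on this event.
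\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:coin}]
A query charges at most one player, so exactly $\lfloor\eta N\rfloor\ge\eta w$ players of stage $i$ are uncharged at $\tau_i$. Fix $\xi\ne0$. By (\ref{eq:mat}), at least $\eta w/(2v)$ of them lie in distinct pools and have $\xi^\top M_p\neq0$. They are blank independently, each with probability at least $2^{-4v}$ by Lemma~\ref{lem:survive}. If one of them is blank, then its unread string $y_p$ makes $\xi^\top\omega_i$ unbiased. Hence every nontrivial Fourier coefficient of the distribution of $\omega_i$ is $2^{-\Omega(w)}$ in absolute value. There are only $\poly(t)$ coefficients, and the claim follows.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:rich}]
We show that at least $\delta k\lambda/3$ clauses are bad. If at least $\delta k$ lists are empty, this holds because every variable occurs in a clause. Otherwise at most $4\delta k$ lists have two or more labels, and their blocks touch at most $4\delta\Delta k\lambda=\gamma k\lambda/4$ clauses. Take an assignment that uses a label from each nonempty list. It violates at least $\gamma k\lambda/2$ clauses, and those that avoid these blocks are bad. This leaves at least $\gamma k\lambda/4\ge\delta k\lambda/3$ bad clauses.

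So the average window has at least $\delta k\lambda/(3J)\ge2\theta\ell$ bad clauses. No window has more than $\ell$ clauses, so at least a $\theta$ fraction are rich.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:decode}]
At the leaf, let $R$ be the number of table variables that have been read, and let $h$ be the number of players with at least two charges. At least $N-\eta N$ players are charged, so (\ref{eq:par}) gives
\[
R+h\le\Lambda-(N-\eta N)=k\mu+3\eta N\le(1+\delta)k\mu .
\]
Thus $\sum_g|L_g|\le(1+\delta)k/(1-\delta)\le(1+3\delta)k$, which is (a). We also have $h\le2\kappa w$ and $\eta N\le\kappa w$.

Let $\alpha$ be the assignment at the leaf. A constraint violated by $\alpha$ is open or contains a player with at least two charges. So $\alpha$ violates at most $\eta N+3Ah\le 7A\kappa w=\zeta w/A$ constraints. A player of stage $i$ can change its value after $\tau_i$ only if it was uncharged at $\tau_i$ or ends with at least two charges. So on stage $i$ the assignment at $\tau_i$ is within distance $3\kappa w\le\zeta w$ of $\alpha$.

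By Lemma~\ref{lem:pcpp}, $\Phi$ accepts an input $(\Enc(\nu'),\,\Enc(c^1)\cdots\Enc(c^\ell))$ whose two parts, after repetition, are each within distance $\zeta w$ of $\alpha$. The assignment at $\tau_2$ is then within distance $2\zeta w<\delta_0w/2$ of $\rep_w(\Enc(\nu'))$. Hence $\nu'=\nu$, which proves (b).

For (c), call batch $i$ \emph{exceptional} if at least one of the following holds:
\begin{itemize}
\item $\alpha$ violates more than $w_0/A$ constraints of the system for $\Phi_i$;
\item on $X_i$, $\alpha$ differs from the assignment at $\tau_1$ in more than $\delta_0w_0/4$ places;
\item on $Z_i$, $\alpha$ differs from $\rep_{w_0}(\Enc(c^i))$ in more than $\delta_0w_0/4$ places.
\end{itemize}
At most $\zeta\ell+8\zeta\ell/\delta_0\le\theta\ell/4$ batches are exceptional. For any other batch, Lemma~\ref{lem:pcpp} gives an input $(\Enc(u'),\Enc(c'))$ accepted by $\Phi_i$ whose parts, after repetition, are within distance $\zeta w_0$ of $\alpha$. Since $\zeta+\delta_0/4<\delta_0/2$, we have $u'=u^i$ and $c'=c^i$. Part (c) follows from the definition of $\Phi_i$.
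\end{proof}

\section{Short lists have local refutations}\label{sec:list}

We turn to Theorem~\ref{thm:red2}. Fix an integer $m\ge\max\{22,17/\beta\}$. Let $q$ be the least power of two with $\lfloor q/(2m)\rfloor^m\log q\ge t$, so that $q^m=\Theta(t/\log t)$. Fix a set $K\subset\F_q$ of size $\lfloor q/(2m)\rfloor$ and a basis of $\F_q$ over $\F_2$. We store an assignment to $\varphi$ as a function $K^m\to\F_q$, with up to $\log q$ variables at each point.

Call a polynomial \emph{low-degree} if its total degree is less than $q/2$. Every function on $K^m$ extends to a low-degree polynomial on $\F_q^m$, and every such polynomial defines an assignment.

A \emph{row} is one of the $mq^{m-1}$ axis-parallel lines of $\F_q^m$. A \emph{label} is now one of the $q^{q/2}$ low-degree univariate polynomials. A labeling of a set of rows is \emph{plausible} if, for each clause of $\varphi$, some low-degree polynomial restricts to the given labels and defines an assignment that satisfies that clause. Plausibility can be decided in time $\poly(t)$ by linear algebra over $\F_2$. The restrictions of a polynomial that defines a satisfying assignment are plausible on every set of rows.

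\begin{lemma}\label{lem:list}
Let $\varphi$ be unsatisfiable and let $L=\poly(\log q)$. Suppose that all but a $1/\log q$ fraction of the rows are declared \emph{light}, and that each light row has a list of at most $L$ labels. Then there is a nonempty set $U$ of at most $q^2$ light rows such that no labeling of $U$ from the lists is plausible.
\end{lemma}

\begin{proof}
Let $r=\lceil(\log\log q)^2\rceil$. Choose $z_{i,e}\in\F_q$ independently and uniformly for $i\in[m]$ and $e\in[r]$. For a point $u\in\F_q^m$, let $\calR(u)$ consist of the rows
\[
(u_1,\dots,u_{i-1},\ *\ ,z_{i+1,e_{i+1}},\dots,z_{m,e_m}),\qquad i\in[m],\quad e_{i+1},\dots,e_m\in[r].
\]
There are at most $mr^m$ of them. Those in direction $1$ do not depend on $u$, and we call that set $U_0$.

A row in direction $i$ is \emph{good} if it is light and any two labels on its list differ at one of $z_{i,1},\dots,z_{i,r}$. A point $u$ is \emph{good} if all rows of $\calR(u)$ are good. For uniform $u$, each row displayed above is uniform among the rows in direction $i$, and is independent of $z_{i,1},\dots,z_{i,r}$. Two distinct labels agree on less than half of $\F_q$. So $u$ fails to be good with probability at most
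\[
mr^m\left(m/\log q+L^22^{-r}\right)=o(1).
\]
Fix the $z_{i,e}$ so that at least $3/4$ of the points are good. In particular the rows of $U_0$ are light.

Say that a polynomial is \emph{listed} on a set of rows if its restrictions to these rows are on their lists. Let $u$ be good, and let $P,P'$ be low-degree polynomials that are listed on $\calR(u)$ and agree on $U_0$. We claim that $P(u)=P'(u)$. Indeed, for $i\ge2$, the $r$ points with $*=z_{i,e}$ on a direction-$i$ row of $\calR(u)$ lie on direction-$(i-1)$ rows of $\calR(u)$. By induction on $i$, the polynomials agree at these points, and hence on the whole row because it is good. The row in direction $m$ contains $u$, which proves the claim.

For $x\in K^m$, the lines through $x$ (in all directions) partition the other points. So one of them contains at least $q/2$ good points. Fix $q/2$ such points $u$, and let $U(x)\supseteq U_0$ be the union of their sets $\calR(u)$. By the claim and interpolation along the line, two low-degree polynomials that are listed on $U(x)$ and agree on $U_0$ also agree at $x$.

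Let $\psi$ be a labeling of $U_0$ from the lists. For $x\in K^m$, let $\alpha_\psi(x)$ be the common value at $x$ of the low-degree polynomials that extend $\psi$ and are listed on $U(x)$, or $0$ if there are none. The assignment $\alpha_\psi$ violates some clause $C_\psi$. Let $U$ be the union of $U_0$ and the sets $U(x)$, over all $\psi$ and the at most three points $x$ that store the variables of $C_\psi$. There are at most $L^{r^m}=q^{o(1)}$ choices of $\psi$, so $|U|\le q^{1+o(1)}\le q^2$.

Finally, take any labeling of $U$ from the lists, and let $\psi$ be its restriction to $U_0$. Every low-degree polynomial that extends the labeling agrees with $\alpha_\psi$ on the variables of $C_\psi$, and so violates that clause. Hence the labeling is not plausible.
\end{proof}

\section{The reduction for hypotheses of any size}\label{sec:weak}

We keep the notation of Section~\ref{sec:list} and set
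\[
d=\log s=4mq^m,\qquad C=(\log d)^B,\qquad \ell=\lceil5C\log q\rceil=\poly(\log q).
\]
There are three players for each row, so $N=3mq^{m-1}$ in all. Each player has $q^3$ tokens, indexed by $[q]\times[q^2]$. The reduction makes two kinds of random choices, all independent. It places each player in one of $G=q^{m-8}$ pools uniformly. For each label $\psi$, it also chooses a set $E(\psi)\subset[q]\times[q^2]$ that has one uniform element with each first coordinate.

\begin{claim}\label{cl:random}
With probability $1-o(1)$:
\begin{enumerate}
\item[(a)] every token has at most $D=6mq^{10}$ duels;
\item[(b)] for every set of at most $q^2$ rows, one can choose a player of each row so that the chosen players lie in distinct pools;
\item[(c)] every subset of $[q]\times[q^2]$ of size at most $\ell q$ contains $E(\psi)$ for fewer than $4\ell$ labels $\psi$.
\end{enumerate}
\end{claim}
\begin{proof}
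By Chernoff and union bounds, every pool has at most $2N/G=6mq^7$ players. This gives (a).

If (b) fails, then by Hall's theorem the players of some $j\le q^2$ rows all lie in some $j$ pools. This has probability at most $\sum_{j=1}^{q^2}N^jG^j(j/G)^{3j}\le\sum_{j\ge1}(3mq^{21-m})^j=o(1)$.

For (c), fix $4\ell$ labels and reveal the $4\ell q$ elements of their sets one at a time. Each repeats an earlier element with probability at most $4\ell/q^2\le1/q$. A union of size at most $\ell q$ requires at least $3\ell q$ repeats, which has probability at most $2^{4\ell q}q^{-3\ell q}$. There are at most $q^{2\ell q}$ choices of labels, so (c) fails with probability at most $(16/q)^{\ell q}$.
\end{proof}

We assume (a)--(c) from now on. A \emph{panel} is a nonempty set of at most $q^2$ players with distinct rows and distinct pools. There are $2^{O(q^2\log q)}$ panels, so we can name each by a $q^3$-bit string that lists its players. Each player has a $q^3$-bit \emph{selector}. Each selector bit is the parity of its own $\ell q$ private variables, so a selector has at most $q^5$ variables.

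A panel is \emph{active} if the selectors of all its players name it. It \emph{fails} if there is no plausible labeling of its rows such that, for each of its players, all tokens in $E(\psi)$ are beaten, where $\psi$ is the label of that player's row. We define $f=1$ if and only if some active panel fails.

This function has $\poly(t)$ variables. At most $N$ panels are active, and each has $2^{O(q^3\log q)}$ labelings. So $f$ can be evaluated in time $2^{o(t)}$. The next two lemmas complete the proof of Theorem~\ref{thm:red2}.

\subsection{Satisfiable formulas give small trees}

\begin{lemma}
If $\varphi$ is satisfiable, then $f$ has a decision tree of size at most $s$.
\end{lemma}
\begin{proof}
Let $P$ be a low-degree polynomial that defines a satisfying assignment. For each row $R$, select the tokens $E(P|_R)$ of its three players, and apply Lemma~\ref{lem:elim} to all selected tokens. This makes at most $Nq=3mq^m$ queries and produces at most $G$ leftovers. A panel without a leftover cannot fail.

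For each leftover, read its selector. If it names a panel that contains this leftover, read the selectors of the panel and determine which of the panel's at most $q^5$ tokens are beaten. This determines $f$. Each leftover multiplies the size by at most $2^{q^7}(D+1)^{q^5}=2^{O(q^7)}$. The logarithm of the total size is therefore at most $3mq^m+O(q^{m-1})\le d$.
\end{proof}

\subsection{Unsatisfiable formulas give functions far from much larger trees}

\begin{lemma}
If $\varphi$ is unsatisfiable, then $f$ is $(2\cdot2^{-d^\beta})$-far from every tree of size at most $s^C$.
\end{lemma}
\begin{proof}
In such a tree, the leaves of depth at most $Cd+1$ have total probability at least $1/2$. Fix one of them. Call a row light if each of its players has fewer than $\ell q$ charges at this leaf. The number of other rows is at most $(Cd+1)/(\ell q)\le mq^{m-1}/\log q$. Put $\psi$ on the list of a light row if, for one of its players, all tokens in $E(\psi)$ are eliminated. By Claim~\ref{cl:random}(c), each list has at most $12\ell$ labels.

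Take the set $U$ given by Lemma~\ref{lem:list}. By Claim~\ref{cl:random}(b), there is a panel whose set of rows is $U$. Every selector bit of this panel has an unread variable, so the panel is active with probability at least $2^{-q^5}$. Independently, by Lemma~\ref{lem:survive}, its beaten tokens are exactly its eliminated tokens with probability at least $2^{-q^5D}$. In that case it fails, by the choice of $U$. So, conditioned on this leaf, $f=1$ with probability at least $2^{-q^{16}}$.

On the other hand, a union bound over the panels gives $\Pr[f=1]\le2^{O(q^2\log q)}\cdot2^{-q^3}=o(1)$. If the tree outputs $1$ with probability at least $1/4$, then its error is at least $1/4-o(1)$. Otherwise the leaves of depth at most $Cd+1$ that output $0$ have total probability at least $1/4$, and the error is at least $2^{-q^{16}}/4$. Since $d^\beta\ge q^{17}$, both bounds exceed $2\cdot2^{-d^\beta}$.
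\end{proof}

\appendix

\section{Proofs of Theorems~\ref{thm:const} and~\ref{thm:weak} assuming Theorems~\ref{thm:red1} and~\ref{thm:red2}}\label{app}

In both reductions $n=\poly(t)$, $1/\eps=2^{o(t)}$ and $\log\log s=(1+o(1))\log t$, and a query to $f$ can be answered in time $2^{o(t)}$. The running time in Theorem~\ref{thm:const} is $2^{o(t)}$ for $B=B'+1$. The running time in Theorem~\ref{thm:weak} is at most $2^{\sigma t/2}$ for a small enough $c\le 1/2$.

An algorithm for the first task of either theorem, run on $f$, solves the corresponding satisfiability problem. Given a learner instead, run it on $f$ for its allotted time, and reject unless it outputs a tree of the permitted size. In Theorem~\ref{thm:weak} the size of the output is bounded by the running time, and hence by $s^{\log\log s}$. Then use $O(1/\eps)$ uniform samples to distinguish error at most $\eps$ from error at least $2\eps$, with failure probability at most $0.01$, and accept in the former case.

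In all cases the answer is correct with probability at least $0.6$, which repetition improves. The total time is less than $2^{\sigma t}$, contradicting the relevant hypothesis. \qed

\subsection{Proof of Lemma~\ref{lem:pcpp}}\label{app:pcpp}

We use the quasilinear PCPs of proximity (assignment testers) that Dinur \cite{Din07} obtained from those of Ben-Sasson and Sudan \cite{BS08}. For each $\zeta'>0$, they give a polynomial-time map from circuits of size $M$ to systems of $M\cdot\poly(\log M)$ Boolean constraints of constant arity, over the inputs of the circuit and auxiliary variables. Accepted inputs extend to satisfying assignments. An assignment whose input part has relative distance more than $\zeta'$ from every accepted input violates a constant fraction of the constraints.

Let $e=\max\{|x|,|x'|\}$. Replace $\Phi$ by a circuit of size $O(M)$ that accepts exactly the pairs $(\rep_e(x),\rep_e(x'))$ with $(x,x')$ accepted by $\Phi$. Apply the result above with $\zeta'=\zeta/4$. For large $A$ there are at most $w$ constraints. Repeat them equally often so that there are between $w$ and $2w$.

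We now reduce the degrees as in \cite{PY91}. Replace each variable by a cloud with one copy per occurrence. Add $w/e$ further copies to the cloud of each input bit, and join each of these by an equality constraint to its own variable of $X\cup X'$. Inside each cloud, place equality constraints along a bounded-degree expander with edge expansion at least $1$. The clouds form $Y$. For large $A$, the size and degree bounds and the first item of the lemma are immediate.

Suppose that at most $w/A$ constraints are violated. By expansion, at most $w/A$ copies disagree with the majority of their cloud. The majority values therefore violate an $O(1/A)$ fraction of the original constraints, where the implied constant does not depend on $A$. For large $A$, their input part is within distance $2e\zeta'=\zeta e/2$ of an accepted input. After repetition, each part of that input is within distance $\zeta w/2+2w/A\le\zeta w$ of the given assignment on $X$ or $X'$, respectively. \qed

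\end{document}
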